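# Optimal Monte Carlo Prediction Using Kernel Embedding of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel embedding is estimated by a sample with signed weights, and the kernel Monte Carlo filter propagates this sample by simulating a transition model. Kanagawa et al. (2014) proved that an input with mean squared error $O(n^{-b})$ and squared weights summing to $O(n^{-c})$ yields a prediction with mean squared error $O(n^{-\min(b,c)})$. We propose a signed resampling step that attains $O(n^{-b}+n^{-b/(1+b-c)})$ with the same number of simulations. This is strictly faster whenever $c<\min(b,1)$. The method needs no knowledge of $b$ or $c$ and no assumption on the distribution of the data, and it is consistent without any condition on the weights. We extend the rate to rougher transition models and prove matching lower bounds for all adaptive resampling schemes. We also give a necessary and sufficient smoothness condition for the original estimator.

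## 1 Introduction

Kernel embedding carries out probabilistic inference in a reproducing kernel Hilbert space (RKHS), where each distribution is represented by the mean of a feature vector (Smola et al. 2007). Estimates of this mean are weighted sums over data points. The weights can be negative, so an accurate estimate may rely on cancellation between large terms. Simulation noise does not cancel in the same way.

This difficulty appears in the prediction step of the kernel Monte Carlo filter (Kanagawa et al. 2014). That step draws one successor from each of $n$ data points and keeps the weights $w$. Suppose the input has mean squared error $O(n^{-b})$ and $\mathbf E[w^Tw]=O(n^{-c})$. The main theorem of that paper bounds the mean squared error of the prediction by $O(n^{-\min(b,c)})$, provided that a function $\theta$ derived from the transition model lies in a tensor product RKHS.

This paper determines the best rate obtainable under these hypotheses, and how far the hypothesis on $\theta$ can be relaxed.

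1. **A faster rate (Theorem 1).** For a growing data sequence and $N$ simulations, signed resampling has error $O(n^{-b}+N^{-b/(1+b-c)})$. For $N=n$, $b=1$ and $c=1/2$, this replaces $n^{-1/2}$ by $n^{-2/3}$. The result extends to a scale of weaker assumptions on the transition model.
2. **Optimality (Theorem 2).** At every point of this scale, no adaptive resampling scheme improves our rate by more than a constant factor in the worst case. Under the original hypotheses with $c<1$, the exponent is optimal even for the Gaussian kernel on $\mathbb R$.
3. **The exact condition for the original estimator (Theorem 3).** For $b\le c$ and any bounded kernels, the conclusion of Kanagawa et al. holds for all inputs if and only if conditional expectation maps the output RKHS into the input RKHS. For $b>c$, a weaker condition suffices, and it is necessary for sufficiently smooth kernels.

Section 2 discusses earlier results and Section 3 fixes notation. The algorithm is given in Section 4, analyzed in Section 5, and applied to examples in Section 6. The proofs are in the supplementary materials after the references.

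## 2 Related Work

The closest work is the journal version of the filter (Kanagawa et al. 2016). It keeps the assumption on $\theta$ and adds resampling from a finite candidate set by kernel herding (Chen, Welling, and Smola 2010). Its guarantee removes the effect of $c$ when the candidates are i.i.d. and the target has a bounded density with respect to their distribution. The 2014 theorem does not assume this, and without it resampling to equal weights can be inconsistent. Our bound covers both situations (Section 6).

Herding over the whole state space would also remove the effect of $c$, but it requires a global optimization oracle. Theorem 2(d) shows that kernel evaluations cannot replace such an oracle in general.

Rough integrands were studied by Kanagawa, Sriperumbudur, and Fukumizu (2016), and the exponent $\beta$ in (6) below comes from their quadrature bounds. Simon-Gabriel et al. (2016) obtained an exponent of this form for deterministic maps and Matérn kernels. It is also known that a conditional expectation operator bounded between RKHSs controls the propagation of embedding errors; see Lacoste-Julien, Lindsten, and Bach (2015) and Kachaiev et al. (2026) for arguments of this type. The sufficiency half of Theorem 3 follows these ideas, and our contribution there is the converse.

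A different line of work designs experiments for a known linear functional. Sagnol and Pauwels (2019) showed that Bayesian optimal design is equivalent to least squares with a squared $\ell_1$-type penalty, with trials allocated in proportion to the solution. We borrow this program and apply it to a functional known only through an estimate.

Our lower bounds use Le Cam's two-point method (Tsybakov 2009) and the duality between linear estimation and optimal recovery (Donoho 1994). Other borrowed tools are credited where they are used.

## 3 Kernel Embedding of Distributions

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces with measurable singletons. Let $k_{\mathcal X}$ and $k_{\mathcal Y}$ be measurable positive definite kernels, scaled to be bounded by one. Their RKHSs $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ are assumed separable, with feature maps $\phi$ and $\psi$. Unmarked norms are RKHS norms. Our upper bounds do not need characteristic kernels, and all kernels constructed for the lower bounds are characteristic.

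Let $P$ be a distribution on $\mathcal X$ and $p(dy|x)$ a transition model. For a finite signed measure $\mu$, write $|\mu|$ for its total variation norm and $\mu f=\int f\,d\mu$. Define

$$\Phi\mu=\int\phi\,d\mu,\qquad M\mu=\iint\psi(y)\,p(dy|x)\,\mu(dx),\qquad Tg(x)=\int g(y)\,p(dy|x).$$

Then $\|\Phi\mu\|\le|\mu|$, $\|M\mu\|\le|\mu|$, and $\langle g,M\mu\rangle=\mu(Tg)$ for $g\in\mathcal H_{\mathcal Y}$. The embeddings before and after the transition are $m_X=\Phi P$ and $m_Y=MP$. The function used by Kanagawa et al. (2014) is $\theta(x,x')=\langle M\delta_x,M\delta_{x'}\rangle$, and their assumption is $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$.

An *input* consists of a sequence of data points $X_1,X_2,\dots$ and, for each $n$, weights $w=w^{(n)}\in\mathbb R^n$. Points and weights may be deterministic or have any joint distribution. For $u\in\mathbb R^n$ put $\mu_u=\sum_iu_i\delta_{X_i}$, and let

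$$\hat m_X=\Phi\mu_w,\qquad \varepsilon_n=\|\hat m_X-m_X\|.$$

The original prediction step draws $Y_i\sim p(\cdot|X_i)$, independently given the input, and returns

$$\hat m_Y=\sum_{i=1}^nw_i\psi(Y_i).\tag{1}$$

## 4 Prediction with Signed Resampling

We are given $(w_i,X_i)_{i=1}^n$ and may call a simulator of the transition model $N$ times. The goal is to estimate $m_Y$.

### Proposed Algorithm

**Reweighting Step.** Let $G=(k_{\mathcal X}(X_i,X_j))\in\mathbb R^{n\times n}$ and $\lambda>0$. Compute

$$v\in\arg\min_{u\in\mathbb R^n}\ (u-w)^TG(u-w)+\lambda\|u\|_1^2.\tag{2}$$

The objective is convex and coercive. If there are several minimizers, take the one of least Euclidean norm.

**Prediction Step.** Independently for $j=1,\dots,N$, draw an index $I_j$ with $\Pr(I_j=i)=|v_i|/\|v\|_1$, and then draw $Y_j\sim p(\cdot|X_{I_j})$. Return

$$\check m_Y=\frac{\|v\|_1}{N}\sum_{j=1}^N\operatorname{sign}(v_{I_j})\,\psi(Y_j),\tag{3}$$

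with $\check m_Y=0$ if $v=0$. This is again a weighted sample, so it can be passed to the correction step of the filter.

**Hyperparameters.** Under the original assumption on $\theta$ we take $\lambda=1/N$. For a transition model of smoothness $r$, defined below, we take $\lambda=N^{-1/r}$.

**Computation.** After splitting $u$ into positive and negative parts, (2) is a convex quadratic program in $2n$ nonnegative variables. It uses only $G$ and $w$.

## 5 Theoretical Analysis

We use one condition on the input and one on the transition model.

**Condition $I(b,c)$**, for $b>0$ and $c\le1$:

$$\mathbf E[\varepsilon_n^2]=O(n^{-b}),\qquad \mathbf E[w^Tw]=O(n^{-c}).\tag{4}$$

This is the hypothesis of Kanagawa et al. (2014), except that we also allow $c\le0$. The case $c>1$ is degenerate: it forces $m_X=0$, because $\|\hat m_X\|^2\le n\,w^Tw$.

**Condition $A(r)$**, for $0<r\le1$: there is $L<\infty$ such that, for all $g\in\mathcal H_{\mathcal Y}$ with $\|g\|\le1$ and all $0<t\le1$,

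$$\inf_{h\in\mathcal H_{\mathcal X}}\big\{\|Tg-h\|_\infty+t\|h\|\big\}\le Lt^r.\tag{5}$$

The condition weakens as $r$ decreases. Lemma 1 shows that $A(1)$ is equivalent to $T\mathcal H_{\mathcal Y}\subset\mathcal H_{\mathcal X}$, and that it follows from $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$.

Throughout we write

$$s=1+b-c,\qquad \beta=rb-(1-r)(1-c),\qquad\text{so that}\quad rs=\beta+1-c.\tag{6}$$

Finally, the quantity

$$J_n(\lambda)=\min_{u\in\mathbb R^n}\big\{\|\Phi\mu_u-m_X\|^2+\lambda\|u\|_1^2\big\}$$

measures how well the data points can represent $m_X$ with small weights. It does not depend on $w$, and $J_n(\lambda)\le1$.

### Upper Bounds

**Theorem 1.** *Assume $A(r)$, and let $\check m_Y$ be given by (2) and (3) with $\lambda=N^{-1/r}$.*

*(a) If $r=1$, then for any fixed points and weights,*

$$\mathbf E\|\check m_Y-m_Y\|^2\le\max(1,L^2)\Big(2\varepsilon_n+\sqrt{J_n(1/N)}\Big)^2.$$

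*(b) If $r=1$ and $\mathbf E[\varepsilon_n^2]\to0$, then $\mathbf E\|\check m_Y-m_Y\|^2\to0$ as $n,N\to\infty$, whatever the size of the weights.*

*(c) If $I(b,c)$ holds and $\beta>0$, then*

$$\mathbf E\|\check m_Y-m_Y\|^2=O\big(n^{-\beta}+N^{-\beta/(1+\beta-c)}\big)\qquad(n,N\to\infty).$$

*In particular, if $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$, the choice $N=n$, $\lambda=1/n$ gives $O(n^{-b}+n^{-b/(1+b-c)})$.*

When $c<\min(b,1)$, the last exponent exceeds the earlier one by

$$\frac b{1+b-c}-c=\frac{(b-c)(1-c)}{1+b-c}>0.$$

The rate remains polynomial for $c\le0$, where the variance of (1) need not vanish. When $b\le c$, the rate $n^{-b}$ is reached with about $n^{1+b-c}$ simulations. For instance, Kanagawa et al. (2014) give $b=1/4$ and $c=3/4$ for conditional embeddings, and then $\sqrt n$ simulations suffice.

The gain arises because (4) holds at every sample size. The data therefore support a family of representations of $m_X$ that trade accuracy against weight size. Program (2) competes with all of them without having to compute them.

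Parts (b) and (c) use the fact that earlier data points remain available, as in a growing training set. If an input method generates new points for each $n$, it is enough to retain those from sizes $1,2,4,\dots$ with weight zero, fewer than $3n$ points in all. Even if none are retained, (a) recovers the rate $n^{-\min(b,c)}$, since $J_n(1/n)\le\varepsilon_n^2+w^Tw$.

### Lower Bounds

A *resampling scheme* makes $N$ simulator calls, each at one of $X_1,\dots,X_n$, and returns any element of $\mathcal H_{\mathcal Y}$. It may randomize and choose each call using earlier answers. It may know the kernels, the input and even $P$, but it learns about the transition model only through its calls. This class includes (1), (3) and herding over the data points.

**Theorem 2.** *Let $\mathcal Y=\{-1,1\}$ and $k_{\mathcal Y}(y,y')=yy'$. Below, "error" means mean squared error in $\mathcal H_{\mathcal Y}$.*

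*(a) For any $k_{\mathcal X}$, $P$ and fixed $X_1,\dots,X_n$, every resampling scheme has error at least $J_n(1/N)/64$ for some transition model with $\|\theta\|_{\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}}\le1$.*

*(b) For all $b>0$, $c\le1$ and $0<r\le1$, there are a space $\mathcal X$ with a characteristic kernel, a distribution $P$, an input satisfying $I(b,c)$, and $C_0>0$ with the following property. For all $n$ and $N$, every resampling scheme has error at least*

$$C_0\big(n^{-\beta}+N^{-\beta/(1+\beta-c)}\big)\ \text{ if }\beta>0,\qquad C_0\ \text{ if }\beta\le0,$$

*for some transition model satisfying $A(r)$ with $L=1$. If $r=1$, this model also has $\|\theta\|\le1$.*

*(c) Let $k_{\mathcal X}(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, $b>0$ and $c<1$. There are a distribution $P$ and an input satisfying $I(b,c)$ such that every resampling scheme has error at least $(n^{-b}+N^{-b/(1+b-c)})^{1+o(1)}$, as $n,N\to\infty$, for some transition model with $\|\theta\|\le1$.*

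*(d) Consider algorithms on $\mathcal X=[0,1]$ that may make their $N$ simulator calls anywhere, but receive only the weighted sample and finitely many evaluations of $k_{\mathcal X}$ at points of their choice. For all $n$ and $N$, each such algorithm has at least the error in (b) on some instance satisfying the conditions of (b) with the same constants.*

Part (a) shows that the term $J_n$ in Theorem 1 is unavoidable for every kernel $k_{\mathcal X}$ and every data set. Part (b) matches Theorem 1(c) in both $n$ and $N$, with no logarithmic gap. It also shows that $\beta>0$ is the exact threshold for uniform consistency.

### The Original Estimator

Kanagawa et al. (2014) remarked that their assumption on $\theta$ could be weakened. The next theorem says by how much. Let

$$d_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),V),$$

where $V$ ranges over subspaces of $\mathcal H_{\mathcal X}$.

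**Theorem 3.** *Fix the kernels, the transition model and $P$. Let $0<c\le1$, $0<a\le\min(b,c)$ and $r=(1+a-c)/(1+b-c)$. Consider the statements:*

*(i) Condition $A(r)$ holds.*

*(ii) For every input satisfying $I(b,c)$, the estimator (1) satisfies $\mathbf E\|\hat m_Y-m_Y\|^2=O(n^{-a})$.*

*Then (i) implies (ii). If $b\le c$, or if $d_m=O(m^{-s/2})$, then (ii) implies (i).*

Take $a=\min(b,c)$. For $b\le c$, the conclusion of the 2014 theorem is then equivalent to $T\mathcal H_{\mathcal Y}\subset\mathcal H_{\mathcal X}$. For $b>c$, it already follows from $A(1/s)$.

For a Gaussian kernel on a bounded subset of $\mathbb R^d$, truncating the power series of the kernel shows that $d_m$ decays faster than any power of $m$. In that case the equivalence holds for all $b$ and $c$ in the theorem.

## 6 Examples

**Example 1 (linear Gaussian transitions).** Synthetic Models 1 and 2 of Kanagawa et al. (2014) have transitions $y=0.9x+\zeta$ with Gaussian $\zeta$, and use a Gaussian kernel on the state space. Here $\theta(x,x)$ is a positive constant. Functions in the Gaussian RKHS on $\mathbb R^2$ vanish at infinity, so $\theta\notin\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$.

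Condition $A(1)$ does hold, by a standard Fourier calculation. For bandwidth $\sigma$, the squared norm of $g$ is proportional to $\int|\hat g(\omega)|^2e^{\sigma^2\omega^2/2}d\omega$. Averaging translates of $g$ does not increase it, and the dilation $g\mapsto g(0.9\,\cdot)$ multiplies it by at most $10/9$. Thus we may take $L^2=10/9$.

**Example 2 (a density ratio exists).** Let the $X_i$ be i.i.d. from $Q$, with $\rho=dP/dQ\in L^2(Q)$. The choice $u_i=\rho(X_i)/n$ gives

$$\mathbf EJ_n(1/N)\le(Q\rho^2)(n^{-1}+N^{-1}).$$

Under $A(1)$, Theorem 1(a) yields $O(n^{-b}+n^{-1}+N^{-1})$ for any input with $\mathbf E\varepsilon_n^2=O(n^{-b})$. This extends the guarantee of Kanagawa et al. (2016) from bounded to square-integrable ratios.

**Example 3 (the state leaves the training region).** Take the transition of Example 1 with $\sigma=1$ and $N=n$. Let the $X_i$ be i.i.d. uniform on $[0,1]$, and let $P$ be any distribution on $[-1,1]$. Section E shows that $\mathbf EJ_n(1/n)\le n^{-1+o(1)}$. Hence any input with $\mathbf E\varepsilon_n^2=O(n^{-b})$ gives error at most $O(n^{-b})+n^{-1+o(1)}$, however large its weights.

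If $P([0,1])<1$, resampling the data to a probability measure is inconsistent. Indeed, $M$ is injective and weakly continuous on probability measures in this model. The distributions on $[0,1]$ form a weakly compact set, so their images stay at a positive distance from $m_Y$.

## 7 Conclusions

Signed resampling improves the rate of the kernel Monte Carlo prediction step from $n^{-\min(b,c)}$ to $n^{-b}+n^{-b/(1+b-c)}$, and no resampling scheme does better in the worst case. The optimal rate extends to the whole scale $A(r)$, which also characterizes the convergence rates of the original estimator.

Like the theorem they improve, these results concern the prediction step alone. We leave open adaptation to an unknown $r<1$, and the converse in Theorem 3 for $b>c$ without the condition on $d_m$.

## Supplementary Materials

The letter $C$ denotes constants that may change from line to line. They do not depend on sample sizes or running indices. We write $\alpha_j=2^{(1-c)j/2}$.

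### A. The Smoothness Condition

The first lemma is a form of the duality for the $K$-functional of interpolation theory (Bergh and Löfström 1976). Define

$$\Omega(t)=\sup\{\|M\mu\|:\ \mu\text{ finitely supported},\ |\mu|\le1,\ \|\Phi\mu\|\le t\}.$$

**Lemma 1.** *The following are equivalent:*

1. *$A(r)$ holds with constant $L$.*
2. *$\|M\mu\|\le L\|\Phi\mu\|^r|\mu|^{1-r}$ for all finite signed measures $\mu$.*
3. *$\Omega(t)\le Lt^r$ for $0<t\le1$.*

*Moreover, $A(1)$ holds if and only if $T\mathcal H_{\mathcal Y}\subset\mathcal H_{\mathcal X}$. If $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$, it holds with $L^2=\|\theta\|$.*

*Proof.* Assume statement 1, and let $\mu\ne0$ and $\|g\|\le1$. For $t\in(0,1]$ with $t\ge\|\Phi\mu\|/|\mu|$ and any $h\in\mathcal H_{\mathcal X}$,

$$|\langle g,M\mu\rangle|\le|\mu|\,\|Tg-h\|_\infty+\|\Phi\mu\|\,\|h\|\le|\mu|\big(\|Tg-h\|_\infty+t\|h\|\big).$$

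Taking the infimum over $h$ and $t$ gives statement 2, which immediately gives statement 3.

Assume statement 3, and fix $t$ and $\|g\|\le1$. Give pairs $(\mu,q)$, with $\mu$ finitely supported and $q\in\mathcal H_{\mathcal X}$, the norm $\max(|\mu|,\|q\|/t)$. On the subspace of pairs $(\mu,\Phi\mu)$, the functional $\mu(Tg)$ has norm at most $\Omega(t)$. A Hahn–Banach extension has the form $(\mu,q)\mapsto\mu e+\langle h,q\rangle$, where $e$ is a bounded function and $\|e\|_\infty+t\|h\|\le\Omega(t)$. Evaluating at $(\delta_x,\phi(x))$ gives $Tg=e+h$. This proves statement 1.

If $A(1)$ holds, statement 2 shows that $\Phi\mu\mapsto\mu(Tg)$ is a well-defined bounded functional. Its Riesz representer equals $Tg$ pointwise, so $Tg\in\mathcal H_{\mathcal X}$. Conversely, suppose $T\mathcal H_{\mathcal Y}\subset\mathcal H_{\mathcal X}$. Since $\|Tg\|_\infty\le\|g\|$ and RKHS convergence implies pointwise convergence, $T$ has a closed graph. It is therefore bounded, and $h=Tg$ verifies $A(1)$.

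Finally, if $\theta\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal X}$, then $\|M\mu\|^2=\langle\theta,\Phi\mu\otimes\Phi\mu\rangle\le\|\theta\|\,\|\Phi\mu\|^2$. ∎

### B. Proof of Theorem 1

Condition on the input, and put $e=\|\Phi\mu_v-m_X\|$. The estimator (3) averages $N$ independent vectors with mean $M\mu_v$ and norm at most $\|v\|_1$. The bias–variance decomposition and Lemma 1, applied to $\mu_v-P$, give

$$\mathbf E\big[\|\check m_Y-m_Y\|^2\mid\text{input}\big]\le L^2e^{2r}(1+\|v\|_1)^{2(1-r)}+\frac{\|v\|_1^2}N.\tag{7}$$

The objective in (2) is $F(u)=\|\Phi\mu_u-\hat m_X\|^2+\lambda\|u\|_1^2$. Let $u^*$ attain $J_n(\lambda)$. Using the triangle inequality in $\mathcal H_{\mathcal X}\oplus\mathbb R$ twice,

$$\sqrt{e^2+\lambda\|v\|_1^2}\le\sqrt{F(v)}+\varepsilon_n\le\sqrt{F(u^*)}+\varepsilon_n\le\sqrt{J_n(\lambda)}+2\varepsilon_n.\tag{8}$$

Also $F(v)\le F(w)=\lambda\|w\|_1^2$, so

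$$\|v\|_1\le\|w\|_1.\tag{9}$$

**Part (a).** Combine (7) and (8) with $r=1$ and $\lambda=1/N$.

**Part (b).** For $m\le n$, padding $w^{(m)}$ with zeros gives

$$J_n(\lambda)\le\min\big\{1,\ \varepsilon_m^2+\lambda\|w^{(m)}\|_1^2\big\}.\tag{10}$$

For fixed $m$, dominated convergence gives $\limsup_{n,N\to\infty}\mathbf EJ_n(1/N)\le\mathbf E\varepsilon_m^2$. Let $m\to\infty$ and apply (a).

**Part (c).** Set $m=\min(n,\lfloor N^{1/(rs)}\rfloor)$, so that $\lambda\le m^{-s}$ and $N\ge m^{rs}$. By Cauchy–Schwarz and (4), $\mathbf E\|w^{(m)}\|_1^2\le Cm^{1-c}$. Then (8) and (10) yield

$$\mathbf E\big[e^2+\lambda\|v\|_1^2\big]\le C(m^{-b}+\lambda m^{1-c}+n^{-b})\le Cm^{-b}.\tag{11}$$

We claim that $\mathbf E\|v\|_1^2\le Cm^{1-c}$. If $m=n$, this follows from (9). If $m<n$, then $\lambda\ge(2m)^{-s}$, and it follows from (11).

Take expectations in (7) and use Hölder's inequality. Since $m^{1-c}\ge1$,

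$$\mathbf E\|\check m_Y-m_Y\|^2\le Cm^{-rb+(1-r)(1-c)}+Cm^{1-c-rs}\le Cm^{-\beta}.$$

Finally, $m^{-\beta}\le C(n^{-\beta}+N^{-\beta/(rs)})$ and $rs=1+\beta-c$. ∎

If only the points from dyadic sizes are retained, round $m$ down to a power of two in (10). This changes only the constants.

### C. Proof of Theorem 2

For measurable $f:\mathcal X\to[-1,1]$, define $p_f(\pm1|x)=(1\pm f(x))/2$. Identify $\mathcal H_{\mathcal Y}$ with $\mathbb R$. Under $p_f$ we have $m_Y=Pf$ and $\theta=f\otimes f$, and $T$ maps the unit ball onto $\{\tau f:|\tau|\le1\}$.

**Lemma 2.** *If $\max_{i\le n}|f(X_i)|\le1/(2\sqrt N)$, then for every resampling scheme the average of its errors under $p_0$ and $p_f$ is at least $(Pf)^2/16$.*

*Proof.* At each data point $x$,

$$\mathrm{KL}\big(p_f(\cdot|x)\,\|\,p_0(\cdot|x)\big)\le\chi^2\big(p_f(\cdot|x)\,\|\,p_0(\cdot|x)\big)=f(x)^2\le\frac1{4N}.$$

By the chain rule, the two laws of the whole transcript have divergence at most $1/4$. By Pinsker's inequality, the probabilities they assign to any event differ by at most $1/2$.

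Consider the test that selects whichever of $0$ and $Pf$ is closer to the output. Its two error probabilities sum to at least $1/2$. Each mistake implies squared error at least $(Pf)^2/4$. ∎

The next lemma builds an input from a sequence of signed measures.

**Lemma 3.** *Let $\nu_j$, $j\ge j_0$, be possibly random signed measures with at most $2^{j-1}$ atoms. Suppose $|\nu_j|\le C\alpha_j$ and $\mathbf E\|\Phi\nu_j-m_X\|^2\le C2^{-bj}$. Then there is an input satisfying $I(b,c)$ such that $\mu_w=\nu_j$ for $2^{j+1}-1\le n<2^{j+2}-1$. Its points $X_i$ with $2^j\le i<2^{j+1}$ are atoms of $\nu_j$ whenever $\nu_j\neq0$.*

*Proof.* Cut each atom of mass $\tau$ into $\lceil2^{j-1}|\tau|/|\nu_j|\rceil$ equal pieces. There are at most $2^j$ pieces, each of absolute mass at most $2^{1-j}|\nu_j|$. Their squared masses therefore sum to at most $2^{1-j}|\nu_j|^2\le C2^{-cj}$.

Place the pieces at positions $2^j\le i<2^{j+1}$, filling spare positions with repeated atoms of weight zero. For the stated values of $n$, give all other positions weight zero. Since $2^j\le n<2^{j+2}$, (4) follows. The points before position $2^{j_0}$, and those in blocks with $\nu_j=0$, are arbitrary. ∎

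**Part (a).** Let $\lambda=1/N$ and $J=J_n(\lambda)$. We may assume $J>0$. Let $u$ attain $J$, and set $h=m_X-\Phi\mu_u$. The optimality condition is $h(X_i)=\lambda\|u\|_1\sigma_i$, where $|\sigma_i|\le1$ and $\sigma_iu_i=|u_i|$. Hence

$$\|h\|\le\sqrt J,\qquad|h(X_i)|\le\sqrt{\lambda J},\qquad Ph=\|h\|^2+\sum_iu_ih(X_i)=J.$$

Apply Lemma 2 to $f=h/(2\sqrt J)$, for which $\|\theta\|=\|f\|^2\le1/4$.

**Part (b).** If $\beta<0$, increase $r$ to $(1-c)/s$. This strengthens $A(r)$ and makes $\beta=0$. We may therefore assume $\beta\ge0$.

*The kernel.* Let $\mathcal X=\{0,1,2,\dots\}\cup\{\infty\}$, $\alpha_\infty=1$ and $\kappa=(1-2^{-b})^{1/2}$. With $(e_l)_{l\ge0}$ the standard basis of $\ell^2$, define the kernel by the feature vectors

$$\varphi(x)=\frac\kappa{\alpha_x}\sum_{0\le l\le x}2^{-bl/2}e_l,$$

where the sum is over integers $l$. These vectors have norm at most one. For each integer $j\ge0$, the function

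$$g_j(x)=\alpha_x^{-1}\mathbf 1\{x\ge j\}=\langle\kappa^{-1}2^{bj/2}e_j,\varphi(x)\rangle$$

lies in the RKHS, with $\|g_j\|\le\kappa^{-1}2^{bj/2}$.

If $\Phi\mu=0$, then $\mu g_j=0$ for all $j$. Taking differences gives $\mu(\{j\})=0$ for finite $j$, and then $\mu(\{\infty\})=0$. So $\Phi$ is injective on finite signed measures, and the kernel is characteristic.

*The input.* Let $P=\delta_\infty$ and $\nu_j=\alpha_j\delta_j$. Then $\|\Phi\nu_j-m_X\|^2=2^{-b(j+1)}$. Lemma 3, with $j_0=1$ and $X_1=0$, gives an input satisfying $I(b,c)$ with $X_i=\lfloor\log_2i\rfloor$.

*The transition models.* Put $\eta=\kappa2^{-1-s/2}\le1/2$ and $f_j=\eta2^{-\beta j/2}g_j$. We check that $p_{f_j}$ satisfies $A(r)$ with $L=1$. Given $t\in(0,1]$, choose $l\ge0$ with $2^{-s(l+1)/2}<t\le2^{-sl/2}$.

If $l\ge j$, take $h=f_j$. Since $b-\beta=(1-r)s$,

$$t\|h\|\le(\eta/\kappa)\,t\,2^{(1-r)sj/2}\le t^r.$$

If $l<j$, take $h=\eta2^{-\beta j/2}g_l$. We have $\|g_j-g_l\|_\infty=\alpha_l^{-1}$ and $t\|g_l\|\le(\kappa\alpha_l)^{-1}$. Therefore

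$$\|f_j-h\|_\infty+t\|h\|\le\frac{2\eta}\kappa\,2^{-\beta j/2}\alpha_l^{-1}\le2^{-s/2}\,2^{-rsl/2}\le t^r.$$

When $r=1$, we also have $\|\theta\|=\|f_j\|^2\le(\eta/\kappa)^2\le1$.

*The bound.* Let $R=\min(n,N^{1/(rs)})$, and choose $j$ with $R<2^j\le2R$. If $R=n$, then $f_j$ vanishes at $X_1,\dots,X_n$. Otherwise,

$$|f_j(X_i)|\le\eta2^{-\beta j/2}\alpha_j^{-1}=\eta2^{-rsj/2}\le\frac1{2\sqrt N}.$$

Lemma 2 applies in both cases, and

$$(Pf_j)^2=\eta^22^{-\beta j}\ge\eta^2(2R)^{-\beta}\ge\eta^22^{-\beta-1}\big(n^{-\beta}+N^{-\beta/(rs)}\big).$$

**Part (c).** We use polynomial extrapolation of entire functions; see Batenkov, Demanet, and Mhaskar (2019) for related estimates.

*An interpolation bound.* The functions $e^{-x^2/2}x^l/\sqrt{l!}$, $l\ge0$, form an orthonormal basis of the Gaussian RKHS (Steinwart and Christmann 2008, Section 4.4). Thus each $f$ in the unit ball equals $e^{-x^2/2}F(x)$, with $F$ entire and $|F(z)|\le e^{|z|^2/2}$. For $\xi\in[-1,1]$ and $D\ge1$, Cauchy's estimate on a circle of radius $\sqrt D$ gives

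$$|F^{(D)}(\xi)|/D!\le e^{(1+\sqrt D)^2/2}D^{-D/2}\le e^{2D}/\sqrt{D!}.$$

Let $z_1,\dots,z_D\in[0,1]$ be distinct, and define

$$\omega_i(x)=e^{(z_i^2-x^2)/2}\prod_{l\ne i}\frac{x-z_l}{z_i-z_l}.$$

The Lagrange remainder formula for $F$ shows that, for $x\in[-1,1]$,

$$\Big\|\phi(x)-\sum_{i=1}^D\omega_i(x)\phi(z_i)\Big\|\le\frac{e^{2D}}{\sqrt{D!}}\prod_{l=1}^D|x-z_l|.\tag{12}$$

We will also use

$$\sum_{i=1}^D\prod_{l\ne i}\frac D{|l-i|}=\frac{(2D)^{D-1}}{(D-1)!}\le(2e)^D.\tag{13}$$

*The input.* Set $q=(1-c)/(2b)$, $q'=\min(q,1)$ and $\eta=q'/(8e^2)$. Take $z_l=l^{-q}$ and $P=\delta_{-\eta}$. Since $1-x^q\ge q'(1-x)$ on $[0,1]$,

$$|z_i-z_l|\ge q'\,l^{-q}\,|l-i|/D\qquad(i,l\le D).$$

Since $z_l\to0$, we also have $\prod_{l\le D}(\eta+z_l)\le C(2\eta)^D$. By (12) and (13), the measure $\nu^{(D)}=\sum_i\omega_i(-\eta)\delta_{z_i}$ satisfies $\|\Phi\nu^{(D)}-m_X\|^2\le C/D!$ and

$$|\nu^{(D)}|\le C(4e\eta/q')^D(D!)^q\le C2^{-D}(D!)^q\le C((D-1)!)^q.$$

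For $R\ge1$, let $D(R)$ be the least positive integer whose factorial is at least $R$. Then $(D(R)-1)!\le R$ and $D(R)=o(\log R)$. The measures $\nu_j=\nu^{(D(2^{bj}))}$ therefore satisfy Lemma 3 for large $j$. Fill the initial positions with $z_1$. The resulting input satisfies $I(b,c)$, and its first $n$ points lie in $\{z_l:l\le D(n^b)\}$.

*The bound.* Let $R=\min(n^b,N^{b/s})$, $D=D(R)$ and

$$f(x)=\frac{e^{-x^2/2}}{2^{D+1}\sqrt{D!}}\prod_{l=1}^D(x-z_l).$$

The absolute values of the coefficients of the product sum to at most $2^D$, so $\|f\|\le1/2$. We have $f(z_i)=0$ for $i\le D$. For $i>D$,

$$|f(z_i)|\le\tfrac12(D!)^{-q-1/2}\le\tfrac12R^{-s/(2b)}.$$

If $R=n^b$, then $f$ vanishes on the data. Otherwise the last bound equals $1/(2\sqrt N)$. Lemma 2 applies in both cases. Using $D!\le DR$ and $D=o(\log R)$,

$$(Pf)^2\ge\frac{(\eta/2)^{2D}}{4e\,D!}\ge R^{-1-o(1)}.$$

**Part (d).** Place each point $x$ of the countable space in (b) at an independent uniform location $\xi_x\in[0,1]$. Give $\xi_x$ the feature vector $(\varphi(x),0)$. Give every other $z\in[0,1]$ the feature vector $(0,\phi_G(z))$, where $\phi_G$ is the Gaussian feature map. Both components embed finite signed measures injectively, so this kernel is characteristic. Extend $g_j$ and $f_j$ by zero. Conditions $I(b,c)$ and $A(r)$ hold with unchanged constants.

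Consider a reference run of the algorithm in which every queried point outside $\{X_1,\dots,X_n\}$ is treated as different from all the $\xi_x$. Given the data locations, its queries are independent of the remaining $\xi_x$, so they almost surely miss them. The reference run and the true run therefore agree almost surely, under both $p_0$ and $p_{f_j}$.

In the reference run, simulator calls outside the data return fair coin flips. This run is thus a resampling scheme, and Lemma 2 bounds its average error as in (b). Averaging over the locations shows that the bound holds for some fixed choice of them. ∎

### D. Proof of Theorem 3

**Sufficiency.** For the stated $r$ we have $\beta=a$. Given the input, (1) has mean $M\mu_w$ and variance at most $w^Tw$. Lemma 1, Hölder's inequality and $\|w\|_1^2\le n\,w^Tw$ give

$$\mathbf E\|\hat m_Y-m_Y\|^2\le L^2(\mathbf E\varepsilon_n^2)^r\big(\mathbf E(1+\|w\|_1)^2\big)^{1-r}+\mathbf E[w^Tw]=O(n^{-a}+n^{-c}).$$

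This is $O(n^{-a})$ because $a\le c$.

For the converse, we need to reduce the number of atoms of a signed measure. The two cases of the next lemma are Maurey's sampling argument and Carathéodory subsampling; see Hayakawa, Oberhauser, and Lyons (2022) for the latter in kernel quadrature.

**Lemma 4.** *Suppose $s\le1$ or $d_m=O(m^{-s/2})$. For every finitely supported $\mu$ with $|\mu|\le1$ and every $m\ge2$, there is a random signed measure $\mu'$ with at most $m$ atoms such that*

$$|\mu'|\le1,\qquad\mathbf E\mu'=\mu,\qquad\mathbf E\|\Phi(\mu'-\mu)\|^2\le Cm^{-s}.$$

*The constant does not depend on $\mu$.*

*Proof.* Assume $\mu\ne0$, and write $\mu=\sum_i\tau_i\sigma_i\delta_{x_i}$ with distinct $x_i$, $\tau_i>0$ and $\sigma_i=\pm1$.

If $s\le1$, average $m$ independent copies of the measure that equals $|\mu|\sigma_i\delta_{x_i}$ with probability $\tau_i/|\mu|$. The mean squared error is at most $1/m\le m^{-s}$.

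Otherwise, choose $V$ with $\dim V\le m-1$ and $\sup_x\operatorname{dist}(\phi(x),V)\le Cm^{-s/2}$. Let $\Pi$ be the orthogonal projection onto $V$. The vector $\tau$ lies in the compact polytope

$$\Big\{z\ge0:\ \sum_iz_i=|\mu|,\quad\sum_iz_i\sigma_i\Pi\phi(x_i)=\Pi\Phi\mu\Big\}.$$

There are at most $m$ scalar equations, so each vertex has at most $m$ nonzero coordinates. Write $\tau$ as the mean of a random vertex $z$, and set $\mu'=\sum_iz_i\sigma_i\delta_{x_i}$. Then $\|\Phi(\mu'-\mu)\|=\|(\mathrm{Id}-\Pi)\Phi(\mu'-\mu)\|\le2Cm^{-s/2}$. ∎

**Necessity.** Lemma 4 applies, since $b\le c$ means $s\le1$. For $j\ge3$, put $t_j=2^{-sj/2}$. Choose a finitely supported $\gamma_j$ with

$$|\gamma_j|\le1,\qquad\|\Phi\gamma_j\|\le t_j,\qquad\|M\gamma_j\|\ge\Omega(t_j)/2.$$

Choose also a finitely supported probability measure $P_j$ with $\|\Phi(P_j-P)\|\le t_j$ and $\|M(P_j-P)\|\le t_j$. It exists because, for the empirical measure of $m$ independent draws from $P$, the two mean squared errors sum to at most $2/m$.

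Apply Lemma 4 to $P_j$ and $\gamma_j$ with $m=2^{j-2}$, and set $\nu_j=P_j'+\alpha_j\gamma_j'$. This measure has at most $2^{j-1}$ atoms, and

$$|\nu_j|\le2\alpha_j,\qquad\mathbf E\|\Phi\nu_j-m_X\|^2\le C\alpha_j^2t_j^2=C2^{-bj}.$$

Lemma 3 turns these measures into a single input satisfying $I(b,c)$. At $n=2^{j+1}-1$ we have $\mathbf E\hat m_Y=MP_j+\alpha_jM\gamma_j$. Jensen's inequality and statement (ii) give, for large $j$,

$$\tfrac12\alpha_j\Omega(t_j)-t_j\le\|\mathbf E\hat m_Y-m_Y\|\le C2^{-aj/2}.$$

Since $a+1-c=rs$, it follows that $\Omega(t_j)\le Ct_j^r$. The function $\Omega$ is nondecreasing and at most one, and $t_j/t_{j+1}$ is constant. Hence $\Omega(t)\le Ct^r$ on $(0,1]$, and Lemma 1 gives $A(r)$. ∎

### E. The Bound in Example 3

Let $D=D(n)$, as defined in Section C, and divide $[0,1]$ into $2D$ equal intervals. With probability at least $1-De^{-n/(2D)}$, each odd-numbered interval contains a data point. On this event, choose one from each and call them $z_1<\dots<z_D$. They satisfy $|z_i-z_l|\ge|i-l|/(2D)$.

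Give $z_i$ the weight $\int\omega_i(x)P(dx)$, and give the other data points weight zero. By (12), the squared embedding error is at most $C^D/D!$. By (13), the squared $\ell_1$ norm of the weights is at most $C^D$. Using $J_n\le1$ outside the event and $D=o(\log n)$,

$$\mathbf EJ_n(1/n)\le\frac{C^D}{D!}+\frac{C^D}n+De^{-n/(2D)}\le n^{-1+o(1)}.\qquad∎$$
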